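\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\Ig}{\mathfrak{I}}
\newcommand{\Ag}{\mathfrak{A}}
\newcommand{\CR}{\textsf{CR}}

\begin{document}

\title{A Short Proof of the Security Theorem for Lightning's Closing Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payment channels work only if their owners find it worthwhile to close them
honestly. Rain, Avarikioti, Kov\'acs and Maffei modeled the closing of a
Lightning channel as an extensive form game and proved, under five conditions
on its parameters, that honest collaborative closing is secure. Their proof
computes all subgame perfect equilibria of the game, and later analyses hand
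the game to an SMT solver.

In this work we prove the theorem without solving the game. No outcome
improves on honest collaborative closing for one player without hurting the
other, and against a suitable equilibrium each player can obtain the honest
utility by leaving the last move to the opponent. The proof needs only three
of the five conditions: each of the two balances covers the revocation fee,
and the amount by which the initiator can overclaim in a closing proposal
differs from the amount she can gain through a channel update.
\end{abstract}

\begin{IEEEkeywords}
payment channels, Lightning Network, extensive form games, subgame perfection
\end{IEEEkeywords}

\section{Introduction}

A blockchain can record only a limited number of transactions. Payment
channels, such as those of the Lightning Network~\cite{lightning}, work around
this limit: two parties lock coins once, redistribute them in private, and
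return to the chain to settle. At that point a party may publish an outdated
balance, propose an unfair split, or stop responding. Cryptography prevents
none of this, so a security proof has to show that it does not pay.

Rain, Avarikioti, Kov\'acs and Maffei~\cite{rain} captured these options in
the \emph{Closing Game} $G_c(A)$. Their main security
theorem~\cite[Thm.~V.3]{rain} states that honest collaborative closing is
secure in this game whenever
\begin{gather}
a\ge f,\qquad b\ge f,\qquad c\ne p_A, \label{eq:kept}\\
a-p_B+d_A\ge f,\qquad b-p_A+d_B\ge f. \label{eq:dropped}
\end{gather}
Here $a,b$ are the balances, $f$ is the fee for punishing a cheater, $c$ is
the amount overclaimed in an unfair proposal, $p_A,p_B$ are the sizes of
channel updates, and $d_A,d_B$ are the gains from outdated states. The
difficult part is to show that the honest behavior is the outcome of a subgame
perfect equilibrium. We give a short argument for this, which also shows
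that~\eqref{eq:dropped} can be omitted.

\subsection{Related Work}

The closest work is~\cite{rain}, which builds on the framework of Zappal\`a et
al.~\cite{zappala}. Its proof solves eight update subgames from the leaves
upwards, and combines the solutions separately for $c<p_A$, $c=p_A$ and
$c>p_A$. Condition~\eqref{eq:dropped} makes punishment optimal throughout this
computation. A further strategy is constructed and checked for collusion
resilience. The computation aims at a list of all equilibrium outcomes, which
the security theorem does not require and which we do not derive.

We take the game and the security notions from~\cite{rain}, together with
three elementary ideas: the strategy for weak immunity, the comparison between
punishing and tolerating a cheater, and the observation that collusion
resilience for two players is the Nash condition. All three are verified here.

\paragraph{Automated Analysis}
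The CheckMate tool~\cite{checkmate,scaling} encodes game-theoretic security in
real arithmetic and decides it by SMT solving with case splits. It can also
compute weakest preconditions. The Closing Game, a tree with 221 nodes, is one
of its benchmarks~\cite{scaling}. Bocevska et al.~\cite{divide} make this
approach compositional. These methods apply to general game trees, whereas we
use the structure of one game to obtain a proof that is checked by hand.

\paragraph{Other Models of Channels}
Extensive form games are also used to analyze the closing of Thunderdome
channels~\cite{thunderdome}. The safety of honest users' funds in Lightning
has been studied by deductive verification~\cite{why3} and by model
checking~\cite{tla}. These results concern models other than $G_c(A)$.

\paragraph{Classical Techniques}
Our equilibrium comes from backward induction~\cite{kuhn,osborne}. Pinning
down an outcome by one guarantee for each player is the textbook way to find
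the value of a strictly competitive game~\cite{osborne}. The Closing Game is
not strictly competitive, but it suffices that the one outcome of interest is
Pareto optimal.

\subsection{Our Contributions}

\begin{itemize}
\item We replace the computation of all equilibria by one inspection of the
utility function (Lemma~\ref{lem:pareto}) and one deviation for each player
(Theorem~\ref{thm:ic}). We solve none of the eight update subgames and never
ask which of $c$ and $p_A$ is larger.
\item We conclude that honest collaborative closing is secure in $G_c(A)$
under~\eqref{eq:kept} alone (Theorem~\ref{thm:main}). This
contains~\cite[Thm.~V.3]{rain}.
\end{itemize}
Sections~\ref{sec:prelim} and~\ref{sec:game} recall the setting, and
Section~\ref{sec:proof} gives the proof. No result of~\cite{rain} is assumed.

\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Payment Channels}

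A channel between Alice ($A$) and Bob ($B$) can be closed in two ways. In a
\emph{collaborative} closing, one party proposes a split and the other signs
it. In a \emph{unilateral} closing, one party publishes a channel state and
must wait for the money. If that state is outdated, the other party may pay a
fee to publish a revocation transaction and take the entire deposit. While the
channel is open, its balances can be updated by mutual consent.

\subsection{Game-Theoretic Definitions}

An \emph{extensive form game} is a finite rooted tree whose edges are labeled
by actions. We identify a node with its \emph{history}, the sequence of
actions leading to it, so the root is $\emptyset$. Each inner node belongs to
a player. Each leaf, or \emph{terminal history}, $h$ carries a vector $u(h)$
of utilities from a totally ordered abelian group.

A \emph{strategy} $\sigma_i$ of player $i$ selects an action at each of $i$'s
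nodes. A \emph{joint strategy} $\sigma$ consists of one strategy per player,
and it \emph{yields} the terminal history reached by following it from the
root. It is a \emph{Nash equilibrium} if no player gains by changing strategy
alone, and \emph{subgame perfect} if this holds in the subtree at every node.

\emph{Backward induction} constructs a joint strategy $\sigma$ and vectors
$V(h)$ as follows. At a leaf, set $V(h)=u(h)$. At a node $h$ of player $i$,
call an action $m$ \emph{optimal} if it maximizes $V_i(h,m)$, let
$\sigma_i(h)$ be any optimal action, and set $V(h)=V(h,\sigma_i(h))$. Thus
$V(h)$ is the utility of the leaf that $\sigma$ reaches from $h$. We use the
following classical fact~\cite{kuhn,osborne}, whose proof is recalled in the
appendix.

\begin{lemma}[Backward Induction]\label{lem:bi}
If play starts at $h$ and all players other than $i$ follow $\sigma$, then $i$
receives at most $V_i(h)$. In particular, $\sigma$ is subgame perfect.
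\end{lemma}

\subsection{Game-Theoretic Security Properties}

Following~\cite{rain}, we ask that (P1) honest players lose nothing, and that
(P2) rational players have no reason to deviate. The first property below
expresses (P1), and the other two express (P2).

\begin{definition}[Secure History]
A joint strategy is
\begin{itemize}
\item \emph{weak immune} if each player who follows it receives at least $0$,
whatever the others do;
\item \emph{practical} if it is subgame perfect;
\item \emph{collusion resilient} (\CR) if no proper subset of the players can
raise the sum of its utilities by deviating.
\end{itemize}
A terminal history has one of these properties if some joint strategy yielding
it does. It is \emph{secure} if it has all three, possibly with different
witnesses.
\end{definition}

With two players, the nonempty proper subsets are singletons. Hence \CR{} is
the Nash condition, and practicality implies \CR.

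\section{The Closing Game}\label{sec:game}

We present the game of~\cite[Def.~IV.2]{rain}, including all its subgames, in
two tables. The appendix matches them with the original trees. The game has
fixed real parameters
\[
a,b,f>0,\qquad c,d_A,p_A\in(0,b],\qquad d_B,p_B\in(0,a].
\]
Its utilities also involve the benefit $\alpha$ of closing, the cost
$\epsilon$ of waiting, and the benefit $\rho$ of an update. These are
infinitesimal:
\[
0<\rho<\epsilon<\alpha<t\qquad\text{for every real }t>0 .
\]

The actions are as follows. Player $A$ may propose a fair split ($C_h$) or one
that overclaims $c$ ($C_c$), and $B$ may sign her proposal ($S$). A player may
close unilaterally, either honestly ($H$) or with an outdated state ($D$), and
the opponent may punish the latter ($P$). A player may propose an update that
moves $p_A$ to $A$ ($U^+$) or $p_B$ to $B$ ($U^-$), and the opponent may agree
to it ($\Ag$). Finally, a player may ignore the previous move ($\Ig$).

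\begin{table}[t]
\centering
\caption{Turns of $G_c(A)$, with $C\in\{C_h,C_c\}$ and $U\in\{U^+,U^-\}$.}
\label{tbl:turns}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|c|l|}
\hline
History & Player & Actions besides $H$ and $D$\\
\hline\hline
$\emptyset$ & $A$ & $C_h,\ C_c$\\
$(C)$ & $B$ & $\Ig,\ S,\ U^+,\ U^-$\\
$(C,\Ig)$ & $A$ & $\Ig^\dagger,\ U^+,\ U^-$\\
$(C,\Ig,U)$ & $B$ & $\Ig,\ S,\ \Ag$\\
$(C,\Ig,U,\Ig)$ & $A$ & $\Ig^\dagger$\\
\hline
$(C,\Ig,U,\Ag)$ & $A$ & $\Ig$\\
$(C,\Ig,U,\Ag,\Ig)$ & $B$ & $\Ig^\dagger,\ S$\\
\hline
$(C,U)$ & $A$ & $\Ig,\ \Ag$\\
$(C,U,\Ig)$ & $B$ & $\Ig^\dagger,\ S$\\
$(C,U,\Ag)$ & $B$ & $\Ig,\ S$\\
$(C,U,\Ag,\Ig)$ & $A$ & $\Ig^\dagger$\\
\hline
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Utilities of $G_c(A)$, Before Adding $r$. Here $\{i,j\}=\{A,B\}$.}
\label{tbl:util}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|c|c|}
\hline
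Ending & Player $i$ & Player $j$\\
\hline\hline
$i$ plays $H$ & $\alpha-\epsilon$ & $\alpha$\\
$i$ plays $D$, $j$ plays $P$ & $-w_i$ & $\alpha+w_i-f$\\
$i$ plays $D$, $j$ plays $\Ig$ & $\alpha-\epsilon+d_i$ & $\alpha-d_i$\\
deadlock & $-w_i$ & $-w_j$\\
$i=B$ plays $S$ & $\alpha-y+x$ & $\alpha+y-x$\\
\hline
\end{tabular}
\end{table}

\begin{definition}[Closing Game $G_c(A)$]
At each history in Table~\ref{tbl:turns}, the indicated player chooses $H$,
$D$, or one of the listed actions. The actions $H$ and $S$ end the game. After
$D$, the opponent chooses $P$ or $\Ig$, and the game ends. An action $\Ig$
marked with $\dagger$ ends the game in \emph{deadlock}.

Along a history, let $y=c$ if $C_c$ was played and $y=0$ otherwise, and let
\[
(x,r)=\begin{cases}
(p_A,\rho)&\text{if $U^+$ was agreed to,}\\
(-p_B,\rho)&\text{if $U^-$ was agreed to,}\\
(0,0)&\text{otherwise.}
\end{cases}
\]
The \emph{current balances} are $w_A=a+x\ge0$ and $w_B=b-x\ge0$. At a terminal
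history, each player receives $r$ plus the entry in Table~\ref{tbl:util}.
\end{definition}

\emph{Honest collaborative closing} is the history $(C_h,S)$. Its utility is
$(\alpha,\alpha)$.

\section{Security of Honest Collaborative Closing}\label{sec:proof}

We establish (P1) and then (P2). For (P1), it is enough to end the game as
soon as the opponent deviates, as in~\cite{rain}.

\begin{theorem}[Weak Immunity -- (P1)]\label{thm:wi}
If $a\ge f$ and $b\ge f$, then $(C_h,S)$ is weak immune in $G_c(A)$.
\end{theorem}

\begin{proof}
Let $A$ open with $C_h$, let $B$ sign at $(C_h)$, let every $D$ be answered by
$P$, and let $H$ be played everywhere else. If $A$ follows this strategy, she
receives $\alpha$ when $B$ replies $S$ or $H$, $\alpha+b-f$ when he replies
$D$, and $\alpha-\epsilon$ otherwise. If $B$ follows it, he receives $\alpha$
when $A$ opens with $C_h$ or $H$, $\alpha+a-f$ when she opens with $D$, and
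$\alpha-\epsilon$ otherwise. All these values are positive.
\end{proof}

For (P2), we first read off from Table~\ref{tbl:util} that the honest utility
is Pareto optimal.

\begin{lemma}[No Joint Gain]\label{lem:pareto}
Let $c\ne p_A$. If a terminal history gives both players at least $\alpha$,
then its utility is $(\alpha,\alpha)$.
\end{lemma}

\begin{proof}
Since $r\le\rho<\epsilon$, every ending other than $S$ leaves somebody below
$\alpha$: the player who chose $H$, a punished cheater, the victim of an
unpunished one, or both players in a deadlock. After $S$, one player receives
$\alpha+r-|y-x|$, which forces $x=y$ because $r$ is smaller than every
positive real. But $y\in\{0,c\}$ equals neither $p_A$ nor $-p_B$. So no update
took place, and $x=y=r=0$.
\end{proof}

It therefore suffices to bound the equilibrium utilities from below. By
Lemma~\ref{lem:bi}, any deviation provides such a bound, and we need not know
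whether it is a best response. Since the waiting cost falls on whoever closes
unilaterally, we let each player keep handing the move back.

\begin{theorem}[Incentive Compatibility -- (P2)]\label{thm:ic}
If $a+d_A>f$, $b+d_B>f$ and $c\ne p_A$, then $(C_h,S)$ is practical and \CR{}
in $G_c(A)$.
\end{theorem}

\begin{proof}
Take $\sigma$ and $V$ from backward induction, choosing $C_h$ and $S$ whenever
they are optimal. As $\sigma$ is subgame perfect, and hence \CR, we only have
to show that it yields $(C_h,S)$. We first note:
\begin{quote}
$(*)$ Under $\sigma$, nobody chooses deadlock, and a player whose balance has
not decreased does not choose $D$.
\end{quote}
Indeed, if the balance of $i$ has not decreased, then $w_i-f>-d_i$, so $D$
would be punished. A punished $D$, like a deadlock, gives the mover at most
$r$, while $H$ gives $r+\alpha-\epsilon>r$.

\smallskip
\emph{Player $B$ can obtain $\alpha$ from the root.}
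Let $B$ always play $\Ig$ against $\sigma_A$. Then nothing is signed or
updated, and only the first five rows of Table~\ref{tbl:turns} occur, in which
$B$'s action $\Ig$ returns the move to $A$. By $(*)$, she ends the game with
$H$, and $B$ receives $\alpha$. Lemma~\ref{lem:bi} gives
\begin{equation}\label{eq:B}
V_B(\emptyset)\ge\alpha .
\end{equation}

\emph{Player $A$ can obtain $\alpha$ from $(C_h)$.}
Let $g=(C_h,\Ig,U^-)$. By $(*)$, $\sigma_A$ plays $H$ at $(g,\Ig)$. So
ignoring at $g$ is worth $\alpha$ to $B$, exactly as signing is, and our tie
rule gives $\sigma_B(g)\ne\Ig$. Now start at $(C_h)$ and let $A$, against
$\sigma_B$, play $U^-$ at $(C_h,\Ig)$ and $\Ig$ at every other turn. Only
$U^-$ can be agreed to, so $x\le0$ throughout, and by $(*)$ player $B$ chooses
neither $D$ nor deadlock. Thus $A$ can be called to move only at $(C_h,\Ig)$,
$(C_h,U^\pm)$ and $(g,\Ag)$, and each time she returns the move to $B$. Hence
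he ends the game with $H$ or $S$, and $A$ receives $\alpha+r$ or $\alpha+r-x$.
Lemma~\ref{lem:bi} gives
\begin{equation}\label{eq:A}
V_A(C_h)\ge\alpha .
\end{equation}

\emph{The bounds determine the outcome.}
Since $A$ may open with $C_h$ and $B$ may then sign, we have
$V_A(\emptyset)\ge V_A(C_h)$ and $V_B(C_h)\ge\alpha$. Together
with~\eqref{eq:B} and~\eqref{eq:A}, this shows that both $V(\emptyset)$ and
$V(C_h)$ give each player at least $\alpha$. By Lemma~\ref{lem:pareto},
\[
V(\emptyset)=V(C_h)=(\alpha,\alpha)=u(C_h,S).
\]
So $C_h$ is optimal at $\emptyset$ and $S$ is optimal at $(C_h)$, and $\sigma$
chooses both.
\end{proof}

\begin{remark}[Role of $c\ne p_A$]
This condition enters only through Lemma~\ref{lem:pareto}. As observed
in~\cite{rain}, for $c=p_A$ an update turns the unfair proposal into a fair
one, and $(C_c,U^+,\Ag,S)$ gives both players $\alpha+\rho$.
\end{remark}

Combining the two properties gives the security theorem.

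\begin{theorem}[Security of $G_c(A)$]\label{thm:main}
If $a\ge f$, $b\ge f$ and $c\ne p_A$, then honest collaborative closing
$(C_h,S)$ is secure in $G_c(A)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:wi} gives weak immunity. Since $d_A,d_B>0$, we have $a+d_A>f$
and $b+d_B>f$, so Theorem~\ref{thm:ic} gives practicality and \CR.
\end{proof}

Condition~\eqref{eq:dropped} concerns a player who cheats after an update has
lowered that player's balance. Neither of our two deviations gives the
opponent this opportunity, which is why the condition is not needed.

\begin{example}
Let $a=b=p_A=p_B=5$, $f=2$ and $c=d_A=d_B=1$. Both inequalities
in~\eqref{eq:dropped} fail. A player whose balance has been emptied by an
update can cheat with impunity, since punishing costs the victim $2$ and
ignoring costs only $1$. Nevertheless, $(C_h,S)$ is secure by
Theorem~\ref{thm:main}.
\end{example}

\section{Conclusions}

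For $a,b\ge f$ and $c\ne p_A$, the security of honest collaborative closing in
$G_c(A)$ rests on three observations. An honest player can end the game
without loss as soon as the opponent deviates. Against a suitable equilibrium,
each player can obtain the honest utility by making the other one close. And
no outcome gives one player more without giving the other less. Because such
an argument follows only a few paths of the game tree, it may be useful for
closing games with longer negotiations, which we leave open.

\appendix

\subsection{Proof of the Backward Induction Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bi}]
We use induction on the height of $h$. The claim is clear at a leaf. Otherwise
let $m$ be the action played at $h$. By induction, $i$ receives at most
$V_i(h,m)$. This is at most $V_i(h)$ if $h$ belongs to $i$. If $h$ belongs to
another player, then $m$ is the action chosen by $\sigma$, so
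$V_i(h,m)=V_i(h)$.
\end{proof}

\subsection{Correspondence with the Original Game Trees}

The first three rows of Table~\ref{tbl:turns} form the main tree of $G_c(A)$
in~\cite{rain}. The subgames called $S_1,S_2,S_3,S_4$ there are rooted at
$(C_h,\Ig,U^+)$, $(C_h,\Ig,U^-)$, $(C_h,U^+)$ and $(C_h,U^-)$, respectively.
Replacing $C_h$ by $C_c$ gives $S_1',\dots,S_4'$. Our $x$ and $y$ are those of
the figures for these subgames, except that we keep $x=0$ until an update is
agreed to.

Table~\ref{tbl:turns} describes 37 histories. Each has four further nodes
below it for $H$, $D$ and the two answers to $D$. With the 18 signed closings
and the 18 deadlocks, this gives $5\cdot37+18+18=221$ nodes, the size reported
in~\cite{scaling}.

\end{document}
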